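# Non-Borel Reachable Sets and Classical Optimal Costs for Bilinear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a classical optimal control problem can differ from its relaxation when the data are polynomial, the controls are bounded and the horizon is fixed. We first construct a single-input bilinear system, with nilpotent rational matrices, whose bang-bang reachable set is not a Borel set. We then characterize the pairs of relaxed and classical optimal costs, with values in $[0,1]$, of polynomial problems with state constraints. We show that the existence of a classical solution is a complete analytic property of the data, even without state constraints. We also give a problem that has classical solutions, but for which every computable minimizing sequence has a non-classical relaxed accumulation point. Finally, three examples are given.

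**Keywords:** Optimal control, relaxed controls, bilinear systems, reachable sets, relaxation gap, chattering, analytic sets.

**Mathematics Subject Classification:** 49J15, 49J45, 49M, 93B03, 03E15

## 1 Introduction

We compare the classical and the relaxed forms of the optimal control problem studied by Chryssoverghi, Coletsos and Kokkinis [9]. Their work leads to three questions. When does the classical problem have a solution? How is its optimal cost $c_W$ related to the relaxed cost $c_R\le c_W$? Can a method be made to converge to a classical solution when one exists? (Strong convergence is a hypothesis in [9, Theorem 3.1(i)].)

We treat these questions for polynomial data. The main result, Theorem 3.3, provides one system $y'=(M_0+wM_1)y$, with strictly upper triangular rational matrices, that has the following property. Let $K\subset[0,1]$ be any compact set and $A\subset K$ any analytic (Souslin) set. Then, along a suitable rational curve, the points reachable at time 1 with $|w|\le1$ correspond exactly to $K$, and those reachable with $w=\pm1$ correspond exactly to $A$. There are three consequences.

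- Under state constraints, $(c_R,c_W)$ can be any pair of $[0,1]$-valued functions of a parameter such that $c_R\le c_W$, $c_R$ is lower semicontinuous and $c_W$ is lower semianalytic. These conditions are also necessary.
- No Borel condition on the coefficients is necessary and sufficient for the existence of a classical solution, or for the equality $c_R=c_W$.
- Relaxed accumulation points can be unavoidable for computable minimizing sequences, even when classical solutions exist.

Our systems have large dimension, which we do not estimate, and their data are special. We make no claim about generic problems.

The bang-bang reachable set is compact for linear systems [13], but need not be closed for bilinear ones [20]. Reachable sets of analytic systems can fail to be subanalytic [14], and optimal controls can switch infinitely often [10]. For examples of relaxation gaps and conditions excluding them, see [3], [4], [18], [21]. Non-Borel costs and the failure of Borel selection are familiar in dynamic programming with general Borel data [5], [6]; here they arise from polynomials.

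Several ingredients come from the theory of computation. The simulation of machines by piecewise affine maps is standard, see [7], [16]. Infinitely many steps are compressed into finite time in [2], [8], where discontinuous piecewise constant vector fields recognize arithmetical and certain hyperarithmetical sets. The $\Sigma^1_1$-hardness of recurrence for nondeterministic machines is taken from [11], [1]. What is new here, to our knowledge, is the realization of such machines by the switchings of two polynomial vector fields, with recurrence expressed by the difference between classical and relaxed controls.

## 2 Classical and relaxed polynomial problems

Let $I=[0,1]$, and let $U$ be $[-1,1]^{d'}$ or $\{-1,1\}$. We consider the state equation
$$y'=f(t,y,w(t)),\qquad y(0)=y^0\in\mathbb R^d,\qquad w(t)\in U,$$
and the functionals
$$G_l(w)=\bar g_l(y(1))+\int_0^1 g_l(t,y,w)\,dt,\qquad l=0,1,2.$$
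The problem is to minimize $G_0$ under the state constraints $G_1=0$, $G_2\le0$ and $g_3(t,y(t))\le0$. We call it *polynomial* if all these functions are polynomials and $f$ is affine in $y$. The growth and Lipschitz assumptions of [9] then hold. We call it *rational* if, in addition, $y^0$ and all coefficients are rational.

Let $W$ be the set of measurable controls, with the $L^2$ metric. Let $R$ be the set of relaxed controls (Young measures), with the weak star topology. The space $R$ is compact and metrizable, $W$ is dense in it, and the states and functionals are continuous on both spaces [21]. We write $c_W,c_R$ for the two optimal costs, and $Y_W,Y_R$ for the sets of all endpoints $y(1)$, disregarding the state constraints. If $U=\{-1,1\}$ and $f$ is affine in $w$, a relaxed control is identified with its mean $w(t)\in[-1,1]$.

We recall some notions from [12], [17], [19]. A set is *analytic* if it is empty or a continuous image of a complete separable metric space. An analytic set is *complete analytic* if every analytic subset of the Cantor set is a continuous preimage of it. Such a set is not Borel. A function $\varphi$ is *lower semianalytic* if all the sets $\{\varphi<c\}$ are analytic.

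A subset of $I^\nu$ is *effectively closed* if it is obtained by removing a computable sequence of rational open boxes, possibly empty. For subsets of $I^\nu\times\mathbb N^{\mathbb N}$, one removes products of such boxes with cylinders $[\omega]$, where $[\omega]$ is the set of sequences extending the finite string $\omega$. The projections of these sets on $I^\nu$ are called *effectively analytic*, or $\Sigma^1_1$. Sets of integers or rationals of class $\Sigma^1_1$ are defined in the same way. We use the following standard facts.

**(F1)** There are an effectively closed set $\mathbf K$ and an effectively analytic set $\mathbf A$ in $I\times I^\nu$ whose sections are, respectively, all the closed and all the analytic subsets of $I^\nu$.

**(F2)** There is a $\Sigma^1_1$-complete set $\Omega$ of positive integers, that is, a $\Sigma^1_1$ set to which every other one is computably reducible. It is not hyperarithmetical.

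**(F3)** The numbers in $I$ that are not hyperarithmetical form a nonempty effectively analytic set. A number obtained from a computable array of rationals by finitely many iterated limits or upper limits is hyperarithmetical.

**(F4)** There are analytic sets $A_0,A_1$ with union $I$ such that no Borel set $C$ satisfies both $C\subset A_0$ and $I\setminus C\subset A_1$.

The next theorem collects the elementary restrictions on reachable sets and costs.

**Theorem 2.1** Consider a polynomial problem whose coefficients depend continuously on $a\in I^\nu$, and which has an admissible classical control for every $a$.

(i) For each $a$, $Y_R$ is compact and $Y_W$ is a dense analytic subset of it.

(ii) The function $c_R$ is lower semicontinuous, $c_W$ is lower semianalytic, and $c_R\le c_W$.

(iii) For a rational problem, $c_R$ is the limit of a computable nondecreasing sequence of rationals, and $\{c\in\mathbb Q: c>c_W\}$ is $\Sigma^1_1$.

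**Proof.** The assertions on $Y_R$ and $c_R$ in (i) and (ii) follow from the compactness of $R$. The sets $Y_W$ and $\{c_W<c\}$ are continuous images of Borel subsets of $I^\nu\times W$. Density and the inequality follow because $W$ is a dense subset of $R$.

For (iii), add to $G_0$ the quadratic penalty of [9] with weight $m$. The minima over $R$ increase to $c_R$ as $m\to\infty$. They are computable uniformly in $m$, since the chattering approximation provides, for each accuracy, an explicit finite set of rational step controls approximating all relaxed states and integrals. Finally, $W$ is a computable complete metric space, and its admissible controls form an effectively closed set. The existence of such a control with $G_0<c$ is therefore a $\Sigma^1_1$ condition. ∎

## 3 Classical and relaxed reachable sets

Let $K\subset I^\nu$ be effectively closed. Let $A\subset K$ be the projection of an effectively closed set $B\subset I^\nu\times\mathbb N^{\mathbb N}$. Consider the following nondeterministic algorithm, with input $a\in I^\nu$.

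**Algorithm 1**

*Step 0.* Start with $i=j=0$ and with the empty string $\omega$.

*Step 1.* (Marked step) Go to Step 2.

*Step 2.* Set $j:=j+1$ and read one more binary digit of each coordinate of $a$. Let $Q$ be the closed dyadic cube determined by the digits read so far. If $Q$ lies in one of the first $j$ sets removed in defining $K$, stop.

*Step 3.* Choose freely one of two options. Either set $i:=i+1$ and go to Step 2, or append $i$ to $\omega$, set $i:=0$ and go to Step 4.

*Step 4.* If $Q\times[\omega]$ lies in one of the first $j$ sets removed in defining $B$, stop. Otherwise go to Step 1.

If $a\notin K$, every execution stops. If $a\in K$, always taking the first option gives an infinite execution. An execution visiting Step 1 infinitely often builds a sequence $\omega$ with $(a,\omega)\in B$, and every such sequence can be built. Such an execution therefore exists exactly when $a\in A$.

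Given finitely many affine subspaces $L_i$ and affine bijections $\Phi_i$ of $\mathbb R^n$, we write $\xi\to\xi'$ if $\xi,\xi'\in I^n$ and, for some $i$, $\xi\in L_i$ and $\xi'=\Phi_i(\xi)$.

**Lemma 3.1** There are such $L_i,\Phi_i$, defined over $\mathbb Q$, and points $\xi^0(a)\to\xi^1(a)$, each consisting of $a$ followed by fixed zeros and ones, with the following properties. Call a *run* for $a$ any infinite chain $\xi^0(a)\to\xi^1(a)\to\xi^2\to\cdots$.

(i) The last coordinate $\xi^k_n$ is 0 or 1 along every run, and $\xi^1_n(a)=0$.

(ii) There is a run for $a$ if and only if $a\in K$.

(iii) There is a run with $\xi^k_n=0$ for infinitely many $k$ if and only if $a\in A$.

**Proof.** By [15], Algorithm 1 can be written as a finite program with counters, initially zero. Its instructions increment a counter, decrement a positive counter, test for zero, read a digit, or make a free choice. Steps 0 and 1 are single instructions.

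Represent a configuration by the following coordinates:

- the unread parts of $a_1,\dots,a_\nu$;
- the number $2^{-c}$ for each counter of value $c$;
- the indicator vector of the current instruction;
- a last coordinate, equal to 0 at Step 1 and to 1 elsewhere.

Each branch of an instruction gives a pair $L_i,\Phi_i$. The subspace fixes the indicator vector and, for the zero branch of a test, requires the counter coordinate to be 1. The map translates the indicator vector and the last coordinate. It may also halve or double a counter coordinate, or replace an unread part $u$ by $2u-\delta$, where $\delta$ is the digit read.

The requirement $\xi'\in I^n$ forbids decrementing a zero counter. It also allows exactly the digits that belong to a binary expansion of the input. Runs thus correspond to infinite executions. ∎

From now on, we apply the lemma to the images of $K$ and $A$ under the computable homeomorphism $a_l\mapsto1/(1+a_l^2)$, and keep $a$ as the parameter. The equations
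$$\eta_j^2=\xi_j(1-\xi_j),\qquad j=1,\dots,n,\tag{1}$$
then have, for both $\xi^0(a)$ and $\xi^1(a)$, the solution
$$\eta^0=\eta^1=\Big(\frac{a_1}{1+a_1^2},\dots,\frac{a_\nu}{1+a_\nu^2},0,\dots,0\Big).$$
In general, (1) has a real solution $\eta$ exactly when $\xi\in I^n$.

### Windows

We shall write a run into the turning points of an oscillating scalar function. The state will store a fixed number of these values through their power sums.

Put $N=4n+1$. Let $\Psi$ be the finite set of polynomials $\chi^2$ and $\chi(1-\chi)$, where $\chi$ is a component of some $\Phi_i$ or $\Phi_i^{-1}$. Fix a rational $\varepsilon\in(0,1/10]$ such that $\varepsilon|b|\le1/10$ whenever $b$ is real and $b^2=\psi(\xi)$, with $\psi\in\Psi$ and $\xi\in I^n$.

The integers $kN,\dots,kN+N-1$ form *block* $k$. A *window* of scale $s>0$ and position $m\in\mathbb Z$ is a real vector $\theta=(\theta_m,\dots,\theta_{m+2N-1})$ with
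$$\theta_l=2s\,8^{-l}\ \text{ if } N\mid l,\qquad \theta_l=s\,8^{-l}(1+\varepsilon b_l)\ \text{ otherwise},$$
that satisfies three conditions.

**(W1)** In each complete block, the numbers $b_l$ form a vector $(\eta,\eta,\xi,\xi)$ satisfying (1). We call $\xi$ the content of the block.

**(W2)** If $N\nmid m$, let $\xi$ be the content of the unique complete block. Every $b_l$ outside this block satisfies $b_l^2=\psi(\xi)$ for some $\psi\in\Psi$.

**(W3)** If $N\mid m$, the contents of the two complete blocks satisfy $\xi\to\xi'$. Such a window is called a *checkpoint*.

The pairs $(s,m)$ and $(8^Ns,m+N)$ describe the same windows. A window is *standard* if it can be described with $s=1$; its position then refers to that description.

The entries of a window lie in the disjoint intervals $s8^{-l}[9/10,2]$, so they are positive and strictly decreasing. The two entries with $N\mid l$ are called *markers*. Divide any entry by an entry that is not a marker. The quotient lies in
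$$8^{\mathbb Z}\,[20/11,\,20/9]\ \text{ for a marker},\qquad 8^{\mathbb Z}\,[9/11,\,11/9]\ \text{ otherwise}.\tag{2}$$
These are disjoint closed subsets of $(0,\infty)$.

Put $\kappa=2(1+\varepsilon)/(8^N-1)$. A triple $(\theta,\tau,e)$ is *legal* if $\theta$ is a window and, when $\theta$ is a checkpoint,
$$\tau^3=256\,\theta_m,\qquad (1-\xi'_n)\Big(e-\sum_l\theta_l-\kappa\,\theta_{m+2N-1}\Big)=0.\tag{3}$$

There is a polynomial $P$ with rational coefficients and the following property. If a real vector $\theta$ has at most one zero entry, then $P(\theta,\tau,e)=0$ exactly when $(\theta,\tau,e)$ or its negative is legal. To construct $P$, fix $m\in\{0,\dots,N-1\}$. The first marker determines $s$ linearly, and the second marker is $8^{-N}$ times the first. The other conditions are finite conjunctions and disjunctions of equations that become polynomial after multiplication by powers of $s$. Use sums of squares for conjunctions and products for disjunctions, including the disjunction over $m$. Any additional real zeros have $s=0$, and hence two zero entries.

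Multiply together the polynomials obtained from $P$ by all permutations and sign changes of the entries of $\theta$. The product is symmetric in the squares $\theta_l^2$. It therefore equals $\tilde P(p_1,\dots,p_{2N},\tau,e)$ for a polynomial $\tilde P$ over $\mathbb Q$, where $p_j=\sum_l\theta_l^{2j}$. Let $\Lambda$ be the polynomial expressing the $(2N+1)$-st power sum of $2N$ numbers through the preceding ones. For $p\in\mathbb R^{2N+1}$, set
$$g(p,\tau,e)=\tilde P(p_1,\dots,p_{2N},\tau,e)^2+\big(p_{2N+1}-\Lambda(p_1,\dots,p_{2N})\big)^2 .$$
Then $g\ge0$, and $g$ vanishes at the points representing legal triples. Letting the scale tend to zero gives $g(0)=0$.

### The control system

With $\rho=(1-w)/2$ and $U=\{-1,1\}$, consider on $[0,17]$ the system
$$\begin{aligned}
&x'=w,\qquad \tau'=-\rho,\qquad e'=-3x^2\rho,\\
&p_j'=6j\,x^{6j-1}\rho\quad(1\le j\le 2N+1),\\
&h'=(1-\rho)\,g(p,\tau,e).
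\end{aligned}\tag{4}$$
Take the standard checkpoint of position 0 built from $(\xi^0,\eta^0)$ and $(\xi^1,\eta^1)$. The initial state $z(a)$ has $x=-1$ and $h=0$. Its component $p$ consists of the power sums of this checkpoint, and $\tau,e$ are determined by (3). In particular, $\tau=8$.

**Theorem 3.2** Let $a\in I^\nu$. System (4) can be steered from $z(a)$ to the origin at time 17 by a relaxed control if and only if $a\in K$. It can be so steered by a classical control if and only if $a\in A$.

**Proof.** *(a) Two balances.* Put $X=x^3$. When $p$ represents a window $\theta$, define
$$E=e-\sum_l\theta_l,\qquad D=\tau-\sum_l\theta_l^{1/3}.$$
Suppose that $w=-1$ on an interval, along which $X$ falls from $\alpha$ to $\beta$. The quantities $p_j+X^{2j}$, $e-X$ and $\tau-x$ are then constant. If $p$ represents windows at both ends, Newton's identities show that the second is obtained from the first by inserting $|\alpha|$ and removing $|\beta|$. Hence $E$ and $D$ decrease by
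$$2(\alpha^+-\beta^+)\qquad\text{and}\qquad 2\big((\alpha^+)^{1/3}-(\beta^+)^{1/3}\big),\tag{5}$$
respectively, where $\alpha^+=\max(\alpha,0)$.

A run, together with solutions $\eta^k$ of (1), defines numbers $\theta_l$, $l\ge0$, of scale 1, with content $\xi^k$ in block $k$. Any $2N$ consecutive ones form a window, by the definition of $\Psi$. We call the window of position $kN$ *checkpoint $k$*, and denote its last entry by $\mu_k$. We call it *marked* if $\xi^{k+1}_n=0$. Checkpoint 0 is marked.

Put $\bar\mu_k=(1+\varepsilon)8^{1-(k+2)N}$. Then $\bar\mu_k=(1+\varepsilon)\mu_k$ at marked checkpoints, and $\bar\mu_k=\mu_k$ at the others. At checkpoint $k$, conditions (3) become
$$\tau=8\cdot2^{-kN},\qquad\text{and}\qquad E=2\sum_{j>k}\bar\mu_j\ \text{ if it is marked}.\tag{6}$$
The first condition prescribes a value $D_k$ of $D$. Since $\sum_{l\ge kN}\theta_l^{1/3}\le3\cdot2^{-kN}$, we have $5\cdot2^{-kN}\le D_k\le8\cdot2^{-kN}$. As $N\ge5$, it follows that
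$$D_{k-1}-D_k\ge4\cdot2^{-(k-1)N}\ge4\mu_k^{1/3}.\tag{7}$$

*(b) Construction of a control from a run.* We pass successively through the windows of positions $0,1,2,\dots$. If $N\nmid m+1$, we go from position $m$ to $m+1$ by raising $X$ to $-\theta_{m+2N}$ with $w=1$, and then lowering it to $-\theta_m$ with $w=-1$. By (5), $E$ and $D$ are unchanged.

If $m+1=kN$, we raise $X$ to 0, make a pause, raise $X$ to $+\mu_k$, and lower it to $-\theta_m$. The pause will preserve $x=0$ and the window. It will decrease $\tau$ by
$$d_k:=D_{k-1}-D_k-2\mu_k^{1/3}\ \ge\ 2\mu_k^{1/3},$$
and $e$ by a number $\delta_k$. The first condition in (6) then holds at checkpoint $k$, and $E$ has decreased by $2\mu_k+\delta_k$ since checkpoint $k-1$.

A relaxed pause, with $w=0$ for a time $2d_k$, gives $\delta_k=0$. A classical pause consists of finitely many oscillations $0\to\sigma_i\to-\sigma_i\to0$ of $x$, with $2\sum\sigma_i=d_k$. It gives $\delta_k=2\sum\sigma_i^3$. This can be any number in $(0,d_k^3/4]$, and in particular any number in $(0,2\mu_k]$.

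If $k<k'$ are consecutive marked checkpoints, use classical pauses with
$$\delta_j=\frac{2\varepsilon\mu_{k'}}{k'-k},\qquad k<j\le k'.$$
The second condition in (6) then passes from $k$ to $k'$. If there is a last marked checkpoint, use relaxed pauses after it.

Whenever $w\ne-1$, the current triple is legal. Hence $h\equiv0$. The other coordinates tend to zero, and the elapsed time $t=x+1+2(8-\tau)$ tends to 17. The control is classical if infinitely many checkpoints are marked. By Lemma 3.1, this proves both "if" assertions.

*(c) Local structure of a steering control.* Suppose now that a relaxed control steers $z(a)$ to the origin. Then $\tau$ and $e$ are nonincreasing and nonnegative, and $(1-\rho)g=0$ a.e. The closed set
$$Z=\{t: g(p(t),\tau(t),e(t))=0\}$$
contains 0 and 17. We call its complementary intervals *gaps*. On a gap, $w=-1$.

For $t\in Z$, the components of $p(t)$ are the first $2N+1$ power sums of a multiset $S(t)$ of $2N$ complex numbers. We use the following observation.

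$(*)$ *If $S(t)$ consists of nonnegative numbers, at most one of which is zero, then their square roots, in decreasing order, form a window $\theta(t)$, and $(\theta(t),\tau(t),e(t))$ is legal.*

Indeed, one factor of the product defining $\tilde P$ vanishes. Thus $(\theta,\tau,e)$ or $(\theta,-\tau,-e)$ is legal. The two alternatives are equivalent unless $\theta$ is a checkpoint. In that case, (3) and $\tau\ge0$ exclude the second one.

Consider a gap $(t_1,t_2)$ with a window at $t_1$, along which $X$ falls from $\alpha$ to $\beta$. By Newton's identities,
$$S(t_1)\cup\{\alpha^2\}=S(t_2)\cup\{\beta^2\}$$
as multisets. Either $\beta=-\alpha$, and we call the gap *trivial*, or one entry $|\beta|$ is replaced by $|\alpha|$. By $(*)$, there is a window at $t_2$ as well.

The two windows share at least $2N-1>4$ entries, so some common entry is a marker in neither. By (2), every common entry is then a marker in both or in neither. At least one marker is common, so the windows can be described with the same scale. Consequently, *their positions differ by at most 1*. Moreover, *a block that is complete in both windows is unchanged*, since by (W1) a change would affect at least two entries.

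We show next that *if there is a window at $t_0\in Z$, then $p$ is constant on $Z$ near $t_0$*. For all $t$ near $t_0$, the first $2N$ power sums determine distinct positive numbers $\theta_l(t)^2$, which are Lipschitz in $t$. For $t\in Z$ they give a window, by $(*)$. By (2), its markers are in the same places as at $t_0$.

The identities $p_j=\sum_l\theta_l^{2j}$, $j\le2N+1$, hold on $Z$. They can therefore be differentiated a.e. on $Z$, which gives
$$\sum_l(\theta_l^2)'\,(\theta_l^2)^{j-1}=6x^5\rho\,(x^6)^{j-1},\qquad j=1,\dots,2N+1.$$
By the Vandermonde determinant, $\theta_l'=0$ unless $\theta_l^2=x^6$. Thus, at almost every point of $Z$ near $t_0$, at most one entry has a nonzero derivative.

On $Z$, each marker and each entry of a complete block is a fixed multiple of another entry. These entries therefore have zero derivative a.e. on $Z$. They also take equal values at the two ends of each nearby gap, because only one entry can change across a gap. By absolute continuity, they are constant on $Z$ near $t_0$. By (W2), the other entries then range over a finite set. Being continuous, they too are constant on $Z$ near $t_0$.

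*(d) Extraction of a run.* Let $t^*$ be the first point of $Z$ at which $p=0$, and put $Z^*=Z\cap[0,t^*)$. The points of $Z^*$ that carry a standard window include 0, and form a relatively open set by (c). This set is also relatively closed. Indeed, the standard windows of a given position form a compact set, and they tend to zero or to infinity as the position tends to $+\infty$ or $-\infty$. If its complement in $Z^*$ were nonempty, the first point of the complement would be the right end of a gap beginning with a standard window. This is impossible by (c).

Hence every point of $Z^*$ carries a standard window. By (c), $t^*$ is not the right end of a gap, so the position tends to $+\infty$ as $t\uparrow t^*$ in $Z^*$. By local constancy, the window changes across only finitely many gaps in each $[0,t]$ with $t<t^*$. The position therefore performs a walk from 0 to $+\infty$, with steps $0,\pm1$.

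At position $kN$ we have $\tau=8\cdot2^{-kN}$. Between two times with this position, $\tau$ is constant, so $\rho=0$ and $(p,\tau,e)$ is constant. Thus each position $kN$, $k\ge0$, is occupied during a single interval, possibly a point. Let $t_k$ be its first point. Between this interval and the next one, the position lies strictly between $kN$ and $(k+1)N$.

Block $k+1$ is complete throughout this passage, and hence is unchanged. By (W3), the contents of the successive blocks form a run for $a$. Therefore $a\in K$, and (6), (7) hold for this run.

*(e) Classical controls.* Suppose in addition that $w=\pm1$. Since $p$ is locally constant on $Z^*$, we have $6x^5\rho=0$ a.e. there. Since $|x'|=1$, the set $\{x=0\}$ is null. Thus $w=1$ a.e. on $Z^*$, and $\tau,e$ change only in the gaps.

For $k\ge1$, let $J_k=\{t\in[t_{k-1},t_k]: x(t)>0,\ w(t)=-1\}$. Summing (5) over the gaps gives
$$E(t_{k-1})-E(t_k)=2\int_{J_k}3x^2\,dt,\qquad D_{k-1}-D_k=2|J_k|.$$
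By (7), $|J_k|\ge2\mu_k^{1/3}$. In particular, the maximum $H$ of $X$ on $[t_{k-1},t_k]$ is positive.

We claim that $H\ge\mu_k$. The gap ending at $t_k$ has $|\alpha|=\mu_k<|\beta|$ and $\beta<\alpha$, so $X(t_k)<-\mu_k$. Suppose that $H<\mu_k$. On its way down from $H$ to $X(t_k)$, the function $X$ takes a value in $(-\mu_k,-H)$ inside some gap. For this gap, $-\mu_k<\alpha\le H$, so $|\alpha|<\mu_k$. All entries of the windows met in $[t_{k-1},t_k]$ are at least $\mu_k$, so the gap is trivial. Then $\beta=-\alpha\ge-H$, a contradiction.

Let $\mathcal N(\ell)$ be the number of points of $J_k$ at which $x=\ell$. By the claim, $\mathcal N\ge1$ a.e. on $(0,\mu_k^{1/3})$. By the area formula, $\int_0^\infty\mathcal N\,d\ell=|J_k|>\mu_k^{1/3}$, and hence
$$\int_{J_k}3x^2\,dt=\int_0^\infty3\ell^2\mathcal N(\ell)\,d\ell>\mu_k .$$
Thus $E(t_{k-1})-E(t_k)>2\mu_k$ for all $k\ge1$. Since $e\ge0$ and the windows tend to zero, $\liminf_kE(t_k)\ge0$. It follows that
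$$E(t_k)>2\sum_{j>k}\mu_j\qquad\text{for every }k.$$
If $k$ were the last marked checkpoint, we would have $\mu_j=\bar\mu_j$ for all $j>k$, and this inequality would contradict (6). Since checkpoint 0 is marked, infinitely many checkpoints are marked. Therefore $a\in A$. ∎

We now pass to bilinear systems
$$y'=(M_0+wM_1)y,\qquad y(0)=y^0=(0,\dots,0,1)^\top,\qquad t\in I,\tag{8}$$
where $M_0,M_1$ are strictly upper triangular rational matrices. Below, $\iota:\mathbb R^\nu\to\mathbb R^d$ denotes a map such that $q\iota$ is polynomial, for some power $q$ of $\prod_l(1+a_l^2)$.

**Theorem 3.3** Let $U=\{-1,1\}$.

(i) Let $K\subset I^\nu$ be effectively closed and $A\subset K$ effectively analytic. There are a system (8) and a map $\iota$ with rational coefficients such that
$$\{a\in I^\nu:\iota(a)\in Y_R\}=K,\qquad \{a\in I^\nu:\iota(a)\in Y_W\}=A.\tag{9}$$

(ii) For each $\nu\ge1$ there is one system (8) such that, for every compact $K\subset I^\nu$ and every analytic $A\subset K$, (9) holds for some $\iota$ with real coefficients. The set $Y_W$ of this system is complete analytic, and hence is not Borel.

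**Proof.** (i) In (4), give $x,\tau,e,p_j$ the weights $1,1,3,6j$. Give $h$ a weight larger than all of these and than the weighted degree of $g$. Differentiation along (4) strictly lowers the weighted degree of a monomial, and the result is affine in $w$.

Let $y$ list all monomials whose weight is at most that of $h$, in order of decreasing weight. After the substitution $t\mapsto17(1-t)$, the vector $y$ satisfies a system (8), and $y^0$ corresponds to the origin. Let $\iota(a)$ list the monomials of $z(a)$. Then (9) follows from Theorem 3.2.

(ii) With the sets of (F1), apply (i) in $I^2\times I^\nu$ to
$$\hat K=\{(b_1,b_2,a):(b_1,a)\in\mathbf K\},\qquad \hat A=\{(b_1,b_2,a)\in\hat K:(b_2,a)\in\mathbf A\}.$$
Then fix $b_1,b_2$ so that the sections of $\mathbf K$ and $\mathbf A$ are $K$ and $A$. The last assertion follows from (9) and Theorem 2.1(i). ∎

## 4 Optimal costs, existence and optimization methods

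In this section the control set is convex, as required by the gradient projection method of [9]. We use (8), either alone with $U=[-1,1]$, or in the extended form
$$y'=(M_0+w_1M_1)y,\qquad v'=\tfrac12(1+w_2),\qquad y(0)=y^0,\quad v(0)=0,\tag{10}$$
with $U=[-1,1]^2$. The second control selects an arbitrary value $v(1)\in I$. We first prove a converse to Theorem 2.1.

**Theorem 4.1** (i) Let $\varphi_R\le\varphi_W$ be functions from $I^\nu$ to $I$, with $\varphi_R$ lower semicontinuous and $\varphi_W$ lower semianalytic. There is a polynomial problem, with equality constraints depending polynomially on $a$, such that
$$c_R(a)=\varphi_R(a),\qquad c_W(a)=\varphi_W(a)\qquad\text{for all }a\in I^\nu.$$
Its state equation and cost functional depend only on $\nu$.

(ii) Two numbers $0\le\varphi_R\le\varphi_W\le1$ are the costs $c_R,c_W$ of a rational problem if and only if they have the properties listed in Theorem 2.1(iii).

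**Proof.** (i) In $I^\nu\times I$, put
$$K=\{(a,v):\varphi_R(a)\le v\},\qquad A=\{(a,v):\varphi_W(a)<v\ \text{ or }\ v=1\}.$$
Then $K$ is compact, $A$ is analytic, and $A\subset K$. Apply Theorem 3.3(ii), and minimize $v(1)$ for system (10) under the constraints
$$\int_0^1(1-w_1^2)\,dt=0,\qquad q(a,v(1))\,\big[y(1)-\iota(a,v(1))\big]=0.$$
The first constraint confines $w_1$, or its relaxed counterpart, to $\{-1,1\}$. By (9), the admissible values of $v(1)$ form the section of $K$ at $a$ in the relaxed problem, and the section of $A$ in the classical problem. Their infima are $\varphi_R(a)$ and $\varphi_W(a)$.

(ii) Necessity is Theorem 2.1(iii). Conversely, under those conditions, $K=[\varphi_R,1]$ is effectively closed and $A=(\varphi_W,1]\cup\{1\}$ is effectively analytic. Repeat the argument, using Theorem 3.3(i). ∎

Without state constraints the two costs coincide. Whether the classical cost is attained is nevertheless as complicated as the form of the question allows.

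**Theorem 4.2** There is a system (8) with the following properties. Let $\mathcal E$ be the set of targets $\zeta\in\mathbb R^d$ for which the problem
$$\text{minimize}\quad \|y(1)-\zeta\|^2+\int_0^1(1-w^2)\,dt,\qqu\text{}\quad |w|\le1,$$
has a classical solution. Then $\mathcal E$ is complete analytic, and $\mathcal E\cap\mathbb Q^d$ is $\Sigma^1_1$-complete.

**Proof.** A control is optimal exactly when its cost does not exceed that of any rational step control. This is an effectively closed condition on $(\zeta,w)$. Hence $\mathcal E$ is analytic and $\mathcal E\cap\mathbb Q^d$ is $\Sigma^1_1$.

Take $\mathbf A\subset I^2$ from (F1) and $\Omega$ from (F2). Apply Theorem 3.3(i) to
$$K=I^3,\qquad A=(\mathbf A\times\{0\})\cup\{(0,0,1/k):k\in\Omega\}.$$
For $\zeta=\iota(a)$ with $a\in I^3$, the relaxed minimum is zero. By density, so is the classical infimum. It is attained exactly when a control $w=\pm1$ reaches $\zeta$, that is, when $a\in A$. Every analytic subset of $I$ is therefore a continuous preimage of $\mathcal E$. Also, $k\mapsto\iota(0,0,1/k)$ reduces $\Omega$ computably to $\mathcal E\cap\mathbb Q^d$. ∎

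The last theorem shows that relaxed accumulation points, as used in [9], cannot in general be avoided by methods that produce minimizing sequences.

**Theorem 4.3** (i) There is a rational problem without state constraints, which has a classical solution, such that every minimizing sequence that is computable in $L^2$ has a non-classical accumulation point in $R$. In particular, no such sequence converges in $L^2$.

(ii) There is a family of polynomial problems without state constraints, depending polynomially on $a\in I$ and each having a classical solution, with the following property. Let $w_k:I\to W$ be any Borel maps. Then, for some $a$, the sequence $(w_k(a))$ either is not minimizing or has a non-classical accumulation point in $R$.

**Proof.** (i) Let $K=I$, and let $A$ be the set in (F3). Apply Theorem 3.3(i), and minimize for system (10) the cost
$$q(v(1))^2\,\|y(1)-\iota(v(1))\|^2+\int_0^1(1-w_1^2)\,dt.\tag{11}$$
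The minimum is zero and is attained in $W$. Every classical solution has $v(1)\in A$.

Given a computable minimizing sequence, let $v_k$ be the corresponding values of $v(1)$, and put $\bar v=\limsup v_k$. By (F3), $\bar v\notin A$. Choose a subsequence along which $v_k\to\bar v$ and the controls converge in $R$. The limit has cost zero and satisfies $v(1)=\bar v$. It is therefore not classical.

(ii) With the sets of (F4), apply Theorem 3.3(ii) to
$$K=I^2,\qquad A=(A_0\times\{0\})\cup(A_1\times\{1\}).$$
Use the cost (11), with $(a,v(1))$ as the argument of $q$ and $\iota$. For every $a$, the minimum is zero and is attained in $W$.

The function $\bar v(a)=\limsup v_k(a)$ is Borel. Suppose that every sequence $(w_k(a))$ is minimizing and has only classical accumulation points. The argument in (i) then gives $(a,\bar v(a))\in A$ for all $a$. The Borel set $C=\{\bar v=0\}$ satisfies $C\subset A_0$ and $I\setminus C\subset A_1$, contrary to (F4). ∎

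Part (ii) involves no computability assumption. It covers methods that use exact integration, exact comparisons, projections and Armijo searches, provided that their initial controls and choices depend on the data in a Borel way.

## 5 Examples

**Example 1.** Take the system of Theorem 4.2, put $M_\pm=M_0\pm M_1$, and consider the two-well variational problem
$$\text{minimize}\quad\int_0^1\|y'-M_+y\|^2\,\|y'-M_-y\|^2\,dt,\qquad y\in W^{1,4},\quad y(0)=y^0,\quad y(1)=\zeta.$$
The Lagrangian is an autonomous quartic polynomial. It dominates $\min_\pm\|y'-M_\pm y\|^4$, so the sublevel sets are bounded in $W^{1,4}$, by Gronwall's inequality.

If $\zeta\in Y_R$, choose bang-bang states $y_j$ with $y_j(1)\to\zeta$. The functions $y_j(t)+t(\zeta-y_j(1))$ show that the infimum is zero. It is attained exactly when $\zeta\in Y_W$. By (9), the set of boundary values $\zeta$ for which a minimizer exists is not Borel, and its set of rational points is not hyperarithmetical.

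**Example 2.** Let $A\subset I$ be any analytic set. In Theorem 4.1(i), take $\varphi_R=0$, and let $\varphi_W$ be the indicator function of $I\setminus A$. Then $c_R(a)=c_W(a)$ exactly when $a\in A$. Since $A$ need not be Borel, no Borel condition on the coefficients characterizes the absence of a relaxation gap.

**Example 3.** Let $\Omega_0\subset\{1,2,\dots\}$ be the halting set. By Theorem 4.1(ii), there is a rational problem with
$$c_R=\sum_{k\in\Omega_0}3^{-k},\qquad c_W=1-\sum_{k\in\Omega}3^{-k}.$$
The penalized minima of this problem are computable and converge to $c_R$. Since $c_R$ is not computable, they admit no computable error bound tending to zero. The number $c_W$ determines $\Omega$. By (F2) and (F3), it cannot be obtained from any computable array of approximations by finitely many successive limits, whether these are taken over iterations, meshes, penalties or regularization parameters.
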